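# Is There a Short Proof That Inverse Generators Have Arbitrary Derivatives?

Claude

*Autonomous unpublished manuscript*

## Abstract

Brady et al. (2026) showed that a left inverse of a compositional generator can have any prescribed Hessians and almost any prescribed Jacobian at a point, provided that the data and latent dimensions satisfy $d_x\ge d_z^3$. Their proof first solves for the derivatives of a generator and then assembles an inverse from a tubular neighborhood, a partition of unity and a correction term. We show that these steps become unnecessary if the *encoder* is constructed first. Our encoder is given by a single formula. In suitable coordinates it is additive across $d_z$ blocks and invertible on each of them, and inverting it block by block yields the generator. This proves the full theorem, with both maps smooth and globally defined, using only linear algebra and elementary analysis.

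## 1. Introduction

A decoder that is additive across its latent variables is easy to recognize, because its mixed second derivatives vanish. One might hope for a similar test for the encoders that invert such decoders. The main theorem of Brady et al. (2026, Thm. 3.2) shows that in high dimensions the first two derivatives at a point provide no such test, since almost all of their possible values occur. This result underlies their argument that compositional generalization is easier to enforce in **generative** models than in **non-generative** ones.

The theorem asks for a generator $f$ and an encoder $g$ with $g\circ f=\mathrm{id}$. The original proof, which is the only earlier one we know of, begins with $f$. Yet all the prescribed derivatives belong to $g$. Much of that proof is therefore spent transferring conditions from $g$ to $f$ and back. Can we instead write down $g$ and read off $f$?

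**Theoretical Analysis.** We show that we can (Sec. 3). The required derivatives are visible in our formula for $g$, and $f$ is additive by definition. No derivative of $f$ has to be solved for. The complete proof is in Appendix A.

## 2. Problem Setup

We first recall the function classes and fix notation.

**Generators.** A latent vector $z\in\mathbb R^{d_z}$ is divided into $K$ slots $z^{(1)},\dots,z^{(K)}\in\mathbb R^m$. For an interaction degree $n\ge1$, the class $\mathcal F_{\rm int}$ (Brady et al., 2025) consists of the maps $f:\mathbb R^{d_z}\to\mathbb R^{d_x}$ that are diffeomorphisms onto their images and have the form

$$
f(z)=\sum_{k=1}^K f^k\big(z^{(k)}\big)+\sum_{|\alpha|\le n}c_\alpha z^\alpha ,\qquad c_\alpha\in\mathbb R^{d_x}. \tag{2.1}
$$

We call $f$ *additive* if it is a sum of functions of the individual coordinates $z_1,\dots,z_{d_z}$. An additive map has the form (2.1) for every $n\ge 1$ and every slot dimension.

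**Inverse generators.** As in the original theorem, $\mathcal G_{\rm int}$ consists of left inverses, that is, maps $g:\mathbb R^{d_x}\to\mathbb R^{d_z}$ with $g\circ f=\mathrm{id}$ for some $f\in\mathcal F_{\rm int}$.

**Notation.** The standard basis of $\mathbb R^{d_z}$ is $e_1,\dots,e_{d_z}$. Smooth means $C^\infty$, matrix norms are operator norms, and "almost every" refers to Lebesgue measure. The function $\tanh$ acts on vectors entry by entry.

## 3. Theoretical Analysis

In this section we state the theorem and explain the construction.

**Theorem 3.1** (Brady et al., 2026, Thm. 3.2). *Let $d_x\ge d_z^3$, let $x_0\in\mathbb R^{d_x}$, and let $B_1,\dots,B_{d_z}\in\mathbb R^{d_x\times d_x}$ be symmetric. For almost every $A\in\mathbb R^{d_z\times d_x}$, there exist $f\in\mathcal F_{\rm int}$ and a left inverse $g\in\mathcal G_{\rm int}$ of $f$ with*

$$
f(0)=x_0,\qquad Dg(x_0)=A,\qquad D^2g_l(x_0)=B_l\quad(1\le l\le d_z).
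$$

*The generator can be taken additive, so this holds for all $n\ge1$ and all slot dimensions.*

**Structure of the encoder.** Take $x_0=0$ and put

$$
Q(x)=\tfrac12\big(x^\top B_1x,\dots,x^\top B_{d_z}x\big). \tag{3.1}
$$

The simplest map with the required derivatives is $Ax+Q(x)$. A dimension count gives orthonormal coordinates with $d_z$ blocks, each of size $d_z$, between which $Q$ has no cross terms. For almost every $A$, the map $Ax+Q(x)$ is invertible near the origin on each block. To make it invertible on the whole block, we damp the quadratic term and set

$$
g(x)=Ax+\varepsilon^2\,Q\big(\tanh(x/\varepsilon)\big) \tag{3.2}
$$

for a small $\varepsilon>0$. The damping preserves the first two derivatives at the origin and creates no cross terms.

**Structure of the generator.** Let $h_i:\mathbb R^{d_z}\to\mathbb R^{d_z}$ be the restriction of $g$ to block $i$. The contributions of the blocks add up, so it is enough for block $i$ to contribute $z_ie_i$. We therefore take

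$$
f(z)=\big(h_1^{-1}(z_1e_1),\ \dots,\ h_{d_z}^{-1}(z_{d_z}e_{d_z}),\ 0,\dots,0\big). \tag{3.3}
$$

**Takeaways.** The theorem holds because an encoder that is additive across enough invertible blocks has an additive right inverse. Eq. (3.3) also shows that very special generators suffice. After a rigid motion of the data space, each coordinate of $f$ depends on at most one latent variable.

## 4. Related Work

**The original proof.** Brady et al. (2026, App. A.1) proceed in five stages:

1. They differentiate $g\circ f=\mathrm{id}$ twice to obtain a compatibility relation.
2. They choose subspaces that are mutually orthogonal for all the $B_l$, and use them to find a Jacobian $Df(0)$ satisfying the off-diagonal part of the relation.
3. They satisfy the diagonal part by solving a Kronecker-product system for $D^2f(0)$.
4. They choose a generator with these derivatives and obtain an auxiliary left inverse from a tubular neighborhood, appealing to a partition of unity for the global extension.
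5. They use that inverse to add a correction to $Ax+Q(x)$, and compute that the correction vanishes to second order.

We keep their choice of subspaces from stage 2, and their observation that almost every $A$ is invertible on each subspace. Lemma A.1 proves the version we need, in which the subspaces are also orthogonal in the Euclidean sense. The bound $d_z^3$ leaves enough room for this. Eqs. (3.2) and (3.3), which are our contribution, replace everything else. Since both are global, no extension argument is needed for either map.

**Classical ingredients.** Removing the cross terms of several forms by successive choices goes back at least to Brauer (1945). Bik et al. (2024, Sec. 1.2) give a short account. Damping a nonlinearity to obtain a small Lipschitz perturbation of a linear map is a standard device, familiar from proofs of the Hartman–Grobman theorem. Lemma A.2 is the usual contraction argument behind the inverse function theorem (Lee, 2013, App. C).

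**Compositional generators.** Additive decoders were studied by Lachapelle et al. (2023), and generators in which each pixel depends on at most one slot by Brady et al. (2023). Our generator has the latter property in coordinates that depend on the $B_l$, but generally not in the original pixel coordinates.

## 5. Discussion

**Limitations.** We retain the hypothesis $d_x\ge d_z^3$ and do not claim that it is optimal. The exceptional set of Jacobians cannot be removed, even among matrices of full rank, as an example of Brady et al. (2026, App. A.1) shows.

**Conclusion.** The freedom in the first two derivatives of an inverse generator can be established directly. One writes down an encoder with the desired derivatives and inverts it on one block for each latent coordinate.

## Appendix A. Proofs

Throughout, $d=d_z$ and $Q$ is the quadratic map (3.1).

**The key relation.** For $1\le i\le d$, let $\iota_i:\mathbb R^d\to\mathbb R^{d_x}$ place its argument in coordinates $(i-1)d+1,\dots,id$ and put zeros elsewhere. We say that a map $F:\mathbb R^{d_x}\to\mathbb R^d$ *splits* if

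$$
F\Big(\sum_{i=1}^d\iota_iy_i\Big)=\sum_{i=1}^dF(\iota_iy_i)\qquad\text{for all }y_1,\dots,y_d\in\mathbb R^d. \tag{A.1}
$$

The first lemma provides coordinates in which $Q$ splits. The second is the standard criterion that we use to invert the encoder on each block.

**Lemma A.1.** *If $d_x\ge d^3$, there is an orthogonal matrix $R$ such that $x\mapsto Q(Rx)$ splits.*

*Proof.* Put $B_0=I$. We successively choose $d$-dimensional subspaces $V_1,\dots,V_d\subset\mathbb R^{d_x}$ such that

$$
u^\top B_l\,v=0\qquad\text{for } u\in V_i,\ v\in V_j,\ i<j,\ 0\le l\le d .
$$

When we choose $V_j$, each of the $d(j-1)$ basis vectors of the earlier subspaces imposes $d+1$ homogeneous linear equations on $v$. There are at most $d(d-1)(d+1)=d^3-d$ equations in total, so the solution space has dimension at least $d$ and contains a suitable $V_j$.

The equations with $l=0$ say that the subspaces are mutually orthogonal. Hence there is an orthogonal matrix $R$ whose $i$-th block of $d$ columns spans $V_i$ for each $i$. The equations with $l\ge1$, together with the symmetry of $B_l$, give $Q(\sum_i v_i)=\sum_iQ(v_i)$ for $v_i\in V_i$. ∎

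**Lemma A.2.** *Let $h:\mathbb R^d\to\mathbb R^d$ be smooth, and let $T$ be an invertible matrix with $\|I-T^{-1}Dh(y)\|\le\frac12$ for all $y$. Then $h$ is a diffeomorphism of $\mathbb R^d$.*

*Proof.* For each $w\in\mathbb R^d$, the map $y\mapsto y-T^{-1}(h(y)-w)$ is $\frac12$-Lipschitz, so it has exactly one fixed point. Thus $h$ is bijective. The hypothesis also makes every $Dh(y)$ invertible, so $h^{-1}$ is smooth by the inverse function theorem. ∎

We can now prove the theorem.

**Theorem 3.1** (restated). *Let $d_x\ge d^3$, let $x_0\in\mathbb R^{d_x}$, and let $B_1,\dots,B_d$ be symmetric. For almost every $A\in\mathbb R^{d\times d_x}$, some additive $f\in\mathcal F_{\rm int}$ with $f(0)=x_0$ has a left inverse $g$ with $Dg(x_0)=A$ and $D^2g_l(x_0)=B_l$ for all $l$.*

*Proof.* **Step 1: Coordinates.** Take $R$ from Lemma A.1, which does not involve $A$. A solution $(\tilde f,\tilde g)$ for the data $(0,AR,R^\top B_lR)$ gives the solution

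$$
f=x_0+R\tilde f,\qquad g(x)=\tilde g\big(R^\top(x-x_0)\big)
$$

for the data $(x_0,A,B_l)$, and the map $A\mapsto AR$ preserves Lebesgue measure. We may therefore assume that $x_0=0$ and that $Q$ splits.

Singular matrices form a null set, so for almost every $A$ the $d\times d$ submatrices $A_i=A\iota_i$ are all invertible. Fix such an $A$.

**Step 2: The encoder.** Let $P(x)=Q(\tanh x)$, and for $\varepsilon>0$ define

$$
g(x)=Ax+\varepsilon^2P(x/\varepsilon).
$$

This map has three properties.

(a) *It has the prescribed derivatives.* Since $\tanh t=t+O(t^3)$, we have $g(x)=Ax+Q(x)+O(\|x\|^4)$ as $x\to0$. Hence $g(0)=0$, $Dg(0)=A$ and $D^2g_l(0)=B_l$.

(b) *It splits.* Indeed, both $A$ and $Q$ split, and $\tanh\big(\sum_i\iota_iy_i\big)=\sum_i\iota_i\tanh y_i$.

(c) *For small $\varepsilon$, each $h_i=g\circ\iota_i$ is a diffeomorphism of $\mathbb R^d$.* The entries of $DP(x)$ are polynomials in the numbers $\tanh x_k$, so they are bounded. Therefore

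$$
Dh_i(y)=A_i+\varepsilon\,DP(\iota_iy/\varepsilon)\,\iota_i
$$

tends to $A_i$ uniformly in $y$ as $\varepsilon\to0$. We fix $\varepsilon$ so small that Lemma A.2 applies to every $h_i$ with $T=A_i$.

**Step 3: The generator.** Define

$$
f(z)=\sum_{i=1}^d\iota_i\,h_i^{-1}(z_ie_i).
$$

This map is smooth and additive, and $f(0)=0$ because $h_i(0)=0$. Since $g$ splits,

$$
g(f(z))=\sum_{i=1}^d h_i\big(h_i^{-1}(z_ie_i)\big)=\sum_{i=1}^d z_ie_i=z\qquad\text{for all }z\in\mathbb R^d .
$$

In particular, $f$ is a diffeomorphism onto its image, with inverse the restriction of the smooth map $g$. Thus $f\in\mathcal F_{\rm int}$ and $g\in\mathcal G_{\rm int}$, and (a) gives the required derivatives. ∎
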